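\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\I}{\mathcal I}
\newcommand{\xb}{\mathbf x}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eos}{\hfill$\square$}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newcommand{\pf}{\noindent\textit{Proof.} }

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{A unimodularity theorem for Nash equilibrium problems\\ with mixed-integer variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mixed-integer Nash equilibrium problems (MI-NEPs) in which the players interact through the integer loads of shared resources, and each player values these loads with its own convex costs. Such games need be neither potential nor supermodular. We prove that a pure equilibrium always exists if the players' elementary changes of demand form a totally unimodular matrix. For changes with entries $0,\pm1$ this condition is also necessary, even if the continuous relaxation is required to be strongly monotone with an arbitrarily small contraction modulus. As a consequence, we characterize the strategy spaces that guarantee an equilibrium in congestion games with player-specific costs. We also answer a question of Milchtaich: a two-terminal network gives this guarantee if and only if it has neither $K_4$ nor the doubled triangle as a minor. Finally, we show that integer competition on a line, with arbitrary player-specific decay of the interactions, always has a pure equilibrium, and that finding one is PPAD-complete.
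\end{abstract}

\section{Introduction}\label{sec:intro}

Games with compact convex strategy sets and convex costs have equilibria, but this guarantee is lost once some decisions must be integer. Deciding existence for an integer programming game is $\Sigma_2^p$-complete \cite{CLP}, and general solution methods rely on branching or cutting planes, see, e.g., \cite{Sag16,HLHM}.

Fabiani and Sagratella \cite{FS} asked what a well-behaved continuous relaxation can offer. They proved that, if the relaxed best-response (BR) map is a contraction, then the mixed-integer BR iterates approach a bounded region containing all equilibria; see \cite{San} for related results on lattices. The region may contain no equilibrium, however small the contraction modulus is \cite[Example~3]{FS}, and they leave open how existence is related to monotonicity. In their application, users compete for energy under \emph{individual} tariffs. This asymmetry puts the game outside most of the available existence theory, whose main branches are the following.

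\begin{itemize}
\item Potential games. If all players pay the same price for a resource, a minimizer of a potential is an equilibrium \cite{Ros,Sag17}. Related arguments cover monotone BRs to a reciprocal scalar aggregate \cite{Kuk}. For cost-sharing rules, a potential is even necessary for existence to be guaranteed \cite{GMW}.
\item Supermodular games. Monotone BRs give existence under strategic complementarity \cite{Top}, possibly after reversing some variables, as in 2-groups partitionable problems \cite{Sag16}. For general binary games of substitutes on a graph, the guarantee holds exactly when the graph is bipartite \cite{Nea}.
\item Player-specific costs. An equilibrium exists if each player selects one resource \cite{Mil96}, a basis of a matroid \cite{ARV}, or an integer base of a polymatroid \cite{HKP}. These classes are maximal if the resources of different players may be identified arbitrarily \cite{ARV,HKP}. That leaves open the case, usual in applications, in which the model prescribes how the strategy sets overlap.
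\end{itemize}

We settle this last case. Our contributions are as follows.

\begin{itemize}
\item We collect the players' elementary changes of demand in a matrix $D$, and prove that an equilibrium exists whenever $D$ is totally unimodular (Theorem~\ref{th:exist}). The argument also gives the existence results of \cite{Mil96,ARV,HKP}, see Section~\ref{sec:nonlinear}.
\item For matrices with entries $0,\pm1$ we prove the converse (Theorem~\ref{th:converse}). The counterexamples satisfy the assumptions of \cite{FS} with any prescribed contraction modulus, so monotonicity does not enlarge the class.
\item We characterize the set systems (Theorem~\ref{th:sets}) and the networks (Theorem~\ref{th:network}) on which every congestion game with player-specific costs has a pure equilibrium. The network problem was posed by Milchtaich \cite{Mil06}. He solved its analogue for weighted players and left the player-specific case open \cite{Mil15}; we know of no later solution.
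\item We obtain a set of quadratic games of substitutes, with nonempty interior, that are solvable for all linear terms and all bounds (Proposition~\ref{pr:line}). Computing their equilibria is PPAD-complete (Theorem~\ref{th:ppad}). Hence no efficiently computable potential accounts for Theorem~\ref{th:exist}, unless PPAD $\subseteq$ PLS.
\end{itemize}

Our model for these results is the unimodularity theorem for \emph{competitive} equilibria with indivisible goods, due to Danilov, Koshevoy and Murota \cite{DKM} and to Baldwin and Klemperer \cite{BK}, and carried over to stable matchings in \cite{Hua}. From that theory we take the notion of demand type, the plan of convexifying and then rounding, and the rounding result in the Appendix. What we add is a system of personal prices under which the rounded point is an exact Nash equilibrium. The converse needs a separate argument, since with common costs a Nash equilibrium exists for every $D$. Discrete fixed point theorems such as \cite{IMT} are another topological route to pure equilibria. The totally unimodular congestion games of \cite{DFM} are a different class: there the costs are common, and unimodularity concerns each player's own constraints.

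\section{Problem definition and main assumptions}\label{sec:def}

There are $N$ players, indexed by $\I\triangleq\{1,\dots,N\}$, and $m$ resources. Player $\nu$ chooses $x^\nu$ in the nonempty set
$$
\Omega_\nu\triangleq\{x^\nu\in X_\nu \mid x^\nu_j\in\Z,\ j=1,\dots,i_\nu\},
$$
where $X_\nu\subset\R^{n_\nu}$ is compact. Its \emph{demand} is $y^\nu\triangleq A_\nu x^\nu\in\Z^m$, where $A_\nu$ is an integer matrix whose columns for the continuous variables are zero. The vector of \emph{loads} is $\sigma\triangleq\sum_{\nu\in\I}y^\nu$. We consider the MI-NEP
\begin{equation}\label{eq:game}
\forall\nu\in\I:\qquad \min_{x^\nu\in\Omega_\nu}\ \theta_\nu(x^\nu,\xb^{-\nu})\triangleq\varphi_\nu(x^\nu)+\sum_{k=1}^m g_{\nu k}(\sigma_k),
\end{equation}
where $\varphi_\nu$ is continuous and $\xb^{-\nu}$ collects the strategies of the other players.

\begin{definition}
A point $\xb\in\prod_{\nu}\Omega_\nu$ is an \emph{equilibrium} if $\theta_\nu(x^\nu,\xb^{-\nu})\le\theta_\nu(\widehat x^\nu,\xb^{-\nu})$ for all $\nu\in\I$ and $\widehat x^\nu\in\Omega_\nu$. \eos
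\end{definition}

The first assumption is convexity of the resource costs. It imposes no relation between the costs of different players.

\begin{assumption}\label{as:convex}
For all $\nu$ and $k$, the increment $c_{\nu k}(s)\triangleq g_{\nu k}(s)-g_{\nu k}(s-1)$ is nondecreasing in $s\in\Z$. \eos
\end{assumption}

Adding a function of $\xb^{-\nu}$ to $\theta_\nu$ does not change the equilibria, and $\sigma_k-y^\nu_k$ is such a function. Two standard models therefore fit \eqref{eq:game}. With \emph{individual tariffs} $w_{\nu k}\ge0$, as in \cite[Section~5.1]{FS}, player $\nu$ pays
$$
w_{\nu k}\,y_k^\nu\sigma_k=\tfrac12w_{\nu k}(y^\nu_k)^2+\tfrac12w_{\nu k}\sigma_k^2-\tfrac12w_{\nu k}(\sigma_k-y^\nu_k)^2
$$
for resource $k$, and the first term can be included in $\varphi_\nu$. In a \emph{player-specific congestion game}, demands lie in $\{0,1\}^m$, each $c_{\nu k}$ is nondecreasing, and player $\nu$ pays
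$$
y^\nu_k\,c_{\nu k}(\sigma_k)=g_{\nu k}(\sigma_k)-g_{\nu k}(\sigma_k-y^\nu_k).
$$

The second assumption describes how a player in isolation would react to prices. Let $Y_\nu\triangleq A_\nu\Omega_\nu$, a finite set. For $y\in Y_\nu$ and $p\in\R^m$ put
$$
v_\nu(y)\triangleq\min\{\varphi_\nu(x^\nu)\mid x^\nu\in\Omega_\nu,\ A_\nu x^\nu=y\},\qquad
Z_\nu(p)\triangleq\arg\min_{y\in Y_\nu}\ v_\nu(y)+p^\top y .
$$
Given a matrix $D$ with $m$ rows, call a nonempty finite set $Z\subset\Z^m$ a \emph{$D$-set} if $Z=\Z^m\cap\conv Z$ and every edge of $\conv Z$ is parallel to a column of $D$.

\begin{assumption}\label{as:type}
For all $\nu\in\I$ and $p\in\R^m$, the set $Z_\nu(p)$ is a $D$-set. \eos
\end{assumption}

In the language of \cite{BK}, the valuations $-v_\nu$ are concave and of demand type $D$. We call the columns of $D$ \emph{moves}; their signs are immaterial. Assumption~\ref{as:type} holds in each of the following cases.
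\begin{itemize}
\item[(a)] The player chooses one integer $x^\nu$ in an interval, $\varphi_\nu$ is convex, and $y^\nu=x^\nu d$ for a move $d\in\{0,\pm1\}^m$.
\item[(b)] $Y_\nu\subseteq\{0,1\}^m$, $v_\nu$ is linear, and the edge directions of $\conv Y_\nu$ are moves. Here $Z_\nu(p)$ is the vertex set of a face.
\item[(c)] $v_\nu$ is M$^\natural$-convex, and the unit vectors $e_k$ and their differences $e_k-e_l$ are moves \cite{Mur}. This includes separable convex costs on integral polymatroids and on their sets of bases.
\end{itemize}

A matrix is \emph{totally unimodular} (TU) if all its minors are $0$ or $\pm1$. The property can be tested in polynomial time and is preserved by appending unit columns. We use two classical examples: $0/1$ matrices whose ones are consecutive in each row, and network matrices, whose columns are signed incidence vectors of paths in an oriented forest \cite[Chapters~19--20]{Sch}.

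\section{Existence of solutions}\label{sec:exist}

\begin{theorem}\label{th:exist}
Suppose that Assumptions~\ref{as:convex} and \ref{as:type} hold and that $D$ is TU. Then the MI-NEP \eqref{eq:game} has an equilibrium. \eos
\end{theorem}

\pf Extend each $c_{\nu k}$ to $\R$ by linear interpolation. For $\lambda\in\R^m$, define the personal prices $p_\nu(\lambda)\triangleq(c_{\nu k}(\lambda_k))_{k=1}^m$. For $s\in\R$ let
$$
\Gamma(s)\triangleq\big[\lceil s\rceil,\ \lfloor s\rfloor+1\big].
$$
Thus $\Gamma(s)=[s,s+1]$ if $s$ is an integer, and $\Gamma(s)=\{\lceil s\rceil\}$ otherwise.

Let $L$ be an integer bound on the absolute values of all feasible loads. On the compact convex set $\prod_\nu\conv Y_\nu\times[-L,L+1]^m$ consider the correspondence
$$
\big((\bar y^\nu)_\nu,\lambda\big)\ \mapsto\ \prod_{\nu\in\I}\conv Z_\nu(p_\nu(\lambda))\times\prod_{k=1}^m\Gamma(\bar\sigma_k),\qquad \bar\sigma\triangleq\sum_{\nu\in\I}\bar y^\nu .
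$$
Its values are nonempty compact convex subsets of its domain. Its graph is closed, because $Z_\nu(p')\subseteq Z_\nu(p)$ for $p'$ near $p$, and $\Gamma(s')\subseteq\Gamma(s)$ for $s'$ near $s$. By Kakutani's theorem there is a point with
\begin{equation}\label{eq:fixed}
\bar y^\nu\in\conv Z_\nu(p_\nu(\lambda))\quad\forall\nu,\qquad \lambda_k\in\Gamma(\bar\sigma_k)\quad\forall k .
\end{equation}

Proposition~\ref{pr:round} in the Appendix gives demands $y^\nu\in Z_\nu(p_\nu(\lambda))$ whose sum $\sigma$ satisfies $\lfloor\bar\sigma_k\rfloor\le\sigma_k\le\lceil\bar\sigma_k\rceil$ for all $k$. Whichever way the $k$-th load has been rounded,
\begin{equation}\label{eq:sandwich}
\sigma_k\le\lceil\bar\sigma_k\rceil\le\lambda_k\le\lfloor\bar\sigma_k\rfloor+1\le\sigma_k+1 .
\end{equation}
Hence $c_{\nu k}(\sigma_k)\le c_{\nu k}(\lambda_k)\le c_{\nu k}(\sigma_k+1)$ for every player. Summing increments and using Assumption~\ref{as:convex}, we get
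$$
g_{\nu k}(\sigma_k+t)-g_{\nu k}(\sigma_k)\ge c_{\nu k}(\lambda_k)\,t\qquad\forall t\in\Z .
$$
Choose $x^\nu$ attaining $v_\nu(y^\nu)$. For any $\widehat x^\nu\in\Omega_\nu$, with demand $\widehat y$, it follows that
$$
\theta_\nu(\widehat x^\nu,\xb^{-\nu})-\theta_\nu(x^\nu,\xb^{-\nu})\ \ge\ v_\nu(\widehat y)-v_\nu(y^\nu)+p_\nu(\lambda)^\top(\widehat y-y^\nu)\ \ge\ 0,
$$
where the last inequality holds because $y^\nu\in Z_\nu(p_\nu(\lambda))$. \eop

The point that is rounded is in general not an equilibrium of the continuous relaxation. In the relaxation, marginal costs vary between consecutive integer loads, so rounding disturbs them. In \eqref{eq:fixed} they are constant there, and they vary only at integer loads, which the rounding preserves.

The next example shows what can happen without unimodularity.

\begin{example}\label{ex:building}\upshape
Users buy energy in integer lots over $m$ periods, at individual tariffs. Suppose first that each user has a battery, modelled by integer bounds and convex costs on the purchases $y_k$ and on the partial sums $y_1+\dots+y_k$. Such a laminar convex function falls under case (c), whose moves form a network matrix, so an equilibrium exists. Suppose instead that each user decides whether to run an appliance during a fixed block of consecutive periods. The moves now have consecutive ones, and again an equilibrium exists.

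The two kinds of user cannot be combined, because $(1,-1)^\top$ and $(1,1)^\top$ have determinant $2$. Let user 1 have tariffs $(3,1)$ and buy one lot in period 1 or in period 2, with a private cost $3$ for period 2. Let user 2 have tariffs $(1,3)$ and either buy nothing, or buy one lot in both periods for a benefit $6$. If user 2 is off, user 1 compares the costs $3$ and $4$ and picks period 1. User 2 would then pay $5$, and switches on. User 1 now compares $6$ and $5$ and picks period 2. User 2 would then pay $7$, and switches off. There is no equilibrium. \eos
\end{example}

\subsection{Necessity of total unimodularity, and the role of monotonicity}

Every minor of absolute value at least $2$ leads to a game without equilibria.

\begin{theorem}\label{th:converse}
Let $D$ have entries in $\{0,\pm1\}$ and not be TU, and let $\alpha\in(0,1)$. Then some MI-NEP \eqref{eq:game} satisfies Assumptions~\ref{as:convex} and \ref{as:type} and has no equilibrium. It can be chosen so that
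\begin{itemize}
\item[(i)] each player has one binary variable and a quadratic cost, $Y_\nu=\{0,d\}$ with $d$ or $-d$ a column of $D$, and $v_\nu=0$;
\item[(ii)] the continuous relaxation is strongly monotone, and its BR map is a contraction with modulus $\alpha$ in the maximum norm. \eos
\end{itemize}
\end{theorem}

\pf Let $B$ be a square submatrix of $D$ with $|\det B|\ge2$. Label its rows $1,\dots,n$, and let $d_1,\dots,d_n$ be the moves from which its columns are taken. Write $\Delta_j$ for its leading principal minor of order $j$, with $\Delta_0=1$.

We first order the columns so that $B_{jj}\Delta_j/\Delta_{j-1}>0$ for all $j$. Since $\sum_jB_{nj}(B^{-1})_{jn}=1$, some term of this sum is positive. Move the corresponding column to the last position. Then $B_{nn}\Delta_{n-1}/\Delta_n=B_{nn}(B^{-1})_{nn}>0$. Repeat the argument on the leading submatrix of order $n-1$, which is nonsingular; permuting its columns does not change $\Delta_{n-1}/\Delta_n$. After changing the signs of some moves, we obtain
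$$
B_{jj}=1,\qquad \pi_j\triangleq\Delta_j/\Delta_{j-1}>0,\qquad j=1,\dots,n .
$$

Since $|\det B|\ge2$, there is $b\in\Z^n\setminus B\Z^n$. For $\xi\in\R^n$ put $r(\xi)\triangleq B\xi-b$. Eliminating $\xi_1,\dots,\xi_{j-1}$ gives affine functions $\ell_j$ such that
\begin{equation}\label{eq:elim}
r_1(\xi)=\dots=r_{j-1}(\xi)=0\quad\Longrightarrow\quad r_j(\xi)=\pi_j\xi_j+\ell_j(\xi_{j+1},\dots,\xi_n).
\end{equation}
Choose positive integers $R_n,\dots,R_1$, in this order, so that $\pi_jR_j>|\ell_j|$ on $\prod_{l>j}[-R_l,R_l]$.

For each $j$ take a group of $2R_j$ players with $x^\nu\in\{0,1\}$ and demand $x^\nu d_j$. Let $\xi_j\in[-R_j,R_j]$ be the number of its members that choose $1$, minus $R_j$. Then $r_j(\xi)$ is an integer that differs from $\sigma_j$ by a constant. Give each member of group $j$ the cost $\frac12r_j(\xi)^2$. Assumptions~\ref{as:convex} and \ref{as:type} and item (i) hold.

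A member of group $j$ that switches from $0$ to $1$ raises $r_j$ by one. At an equilibrium, therefore, $r_j>0$ implies $\xi_j=-R_j$, and $r_j<0$ implies $\xi_j=R_j$. By the choice of $b$ we have $r(\xi)\ne0$. Let $j$ be the first index with $r_j\neq0$. Then $|\xi_j|=R_j$ and $r_j\xi_j<0$. On the other hand, \eqref{eq:elim} and the choice of $R_j$ give $r_j\xi_j>0$. Thus no equilibrium exists.

To obtain (ii), take $\varphi_\nu(x^\nu)=\frac\rho2((x^\nu)^2-x^\nu)$, which vanishes on $\{0,1\}$. The relaxed game on $[0,1]^N$ has Jacobian $\rho I+J$, where $J$ has unit diagonal and does not depend on $\rho$. For large $\rho$ it is strongly monotone. Each relaxed BR is the projection onto $[0,1]$ of an affine function whose slopes are $O(1/\rho)$, so the contraction modulus tends to zero. \eop

The use of nested minors and separated scales is in the spirit of the Fisher--Fuller stabilization theorem \cite{FF}. By \cite[Proposition~6]{FS}, these games also satisfy the proximity assumption of \cite{FS} with $\beta=1/2$.

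Together, Theorems~\ref{th:exist} and \ref{th:converse} show that \emph{a set of moves in $\{0,\pm1\}^m$ guarantees an equilibrium if and only if it is TU}, whether or not the relaxation is required to be monotone. The restriction on the entries cannot be dropped from Theorem~\ref{th:converse}. For example, a single resource admits an equilibrium for binary players of arbitrary integer sizes, since these have decreasing BRs to an additive aggregate \cite{Kuk}.

\subsection{Remark about nonlinear tariffs}\label{sec:nonlinear}

A payment $y^\nu_k\,w_{\nu k}(\sigma_k)$ with a nonlinear tariff $w_{\nu k}$ is in general not of the form \eqref{eq:game}. The proof of Theorem~\ref{th:exist} extends to such costs as follows.

\begin{proposition}\label{pr:nonlinear}
In \eqref{eq:game}, replace $g_{\nu k}(\sigma_k)$ by $h_{\nu k}(y^\nu_k,\sigma_k)$, and suppose that
$$
c_{\nu k}(y,s)\triangleq h_{\nu k}(y,s)-h_{\nu k}(y-1,s-1)
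$$
is nondecreasing in both arguments. Suppose also that $D$ is TU and that the minimizers of $v_\nu+\psi$ form a $D$-set for every $\nu$ and every separable convex $\psi$. Then an equilibrium exists. \eos
\end{proposition}

\pf Interpolate $c_{\nu k}$ linearly in its second argument. Let $\psi_{\nu k}(\cdot,\lambda_k)$ be the function on $\Z$ that vanishes at $0$ and has increments $c_{\nu k}(\cdot,\lambda_k)$. It is convex and depends continuously on $\lambda_k$. Repeat the proof of Theorem~\ref{th:exist} with $\sum_k\psi_{\nu k}(y_k,\lambda_k)$ in place of $p_\nu(\lambda)^\top y$. By \eqref{eq:sandwich}, we have $\sigma_k+u\ge\lambda_k$ for $u\ge1$, and $\sigma_k+u\le\lambda_k$ for $u\le0$. Comparing increments gives
$$
h_{\nu k}(y^\nu_k+t,\sigma_k+t)-h_{\nu k}(y^\nu_k,\sigma_k)\ge\psi_{\nu k}(y^\nu_k+t,\lambda_k)-\psi_{\nu k}(y^\nu_k,\lambda_k)\qquad\forall t\in\Z,
$$
and the conclusion follows as before. \eop

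M$^\natural$-convexity is preserved by adding separable convex functions \cite{Mur}. Case (c) of Proposition~\ref{pr:nonlinear} thus recovers the existence of equilibria for singletons, matroids and polymatroids \cite{Mil96,ARV,HKP}.

\section{Discussion on Assumption~\ref{as:type}: classes of solvable problems}\label{sec:classes}

We now determine what total unimodularity means for congestion games and for quadratic games.

\subsection{Congestion games with player-specific costs}

\begin{theorem}\label{th:sets}
Let $\mathcal F_1,\dots,\mathcal F_T\subseteq\{0,1\}^m$ be nonempty. Let $D$ have a column $z'-z$ for each edge $[z,z']$ of each polytope $\conv\mathcal F_i$. The following are equivalent:
\begin{itemize}
\item[(i)] every player-specific congestion game with real-valued nondecreasing costs, any number of players, and strategy sets taken from $\mathcal F_1,\dots,\mathcal F_T$ has an equilibrium;
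\item[(ii)] $D$ is TU. \eos
\end{itemize}
\end{theorem}

\pf Theorem~\ref{th:exist} and case (b) show that (ii) implies (i).

If (ii) fails, take the game of Theorem~\ref{th:converse}. For each player $\nu$, with $Y_\nu=\{0,d\}$, choose an edge $[z^\nu,z^\nu+d]$ of some $\conv\mathcal F_i$. Give the player the strategy set $\mathcal F_i$, and shift the arguments of all resource costs by $\sum_\nu z^\nu$. Add a linear cost $(q^\nu)^\top y^\nu$ that is minimized over $\conv\mathcal F_i$ exactly on the chosen edge, scaled so that no other strategy is ever a BR. This amounts to adding the constant $q^\nu_k$ to $c_{\nu k}$. An equilibrium of the resulting congestion game would give one of the original game. \eop

For networks the condition becomes a statement about minors. A \emph{two-terminal network} is a multigraph $G$ with vertices $s\ne t$ such that every vertex and every edge lies on an $s$--$t$ path. As in \cite{Mil15}, a game on $G$ specifies an orientation of the edges and a set of permitted edges for each player. The player chooses a \emph{route}, that is, a directed $s$--$t$ path of permitted edges; at least one is assumed to exist. Its edge costs are player-specific, nonnegative and nondecreasing. The \emph{doubled triangle} has three vertices and two edges between each pair of them.

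\begin{theorem}\label{th:network}
Every game on a two-terminal network $G$ has an equilibrium if and only if $G$ has neither $K_4$ nor the doubled triangle as a minor. In that case an equilibrium also exists when the players have different origins and destinations. \eos
\end{theorem}

\pf \emph{Sufficiency.} Fix an orientation, and let $D$ have as columns the signed incidence vectors of all cycles of $G$. We show that $D$ is TU.

Having no $K_4$ minor, $G$ is planar. Let $G^*$ be a plane dual. The plane duals of $K_4$ and $K_{2,3}$ are $K_4$ and the doubled triangle. Hence $G^*$ has no $K_4$ or $K_{2,3}$ minor, and is outerplanar \cite{CH}. Embed $G^*$ anew with all its vertices on the outer face. Let $G'$ be the dual of this embedding, and let $o$ be the vertex of $G'$ that represents the outer face. With the dual orientations, the signed cycles of $G$ are the signed minimal cuts of $G^*$, and these are the signed cycles of $G'$.

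Every cycle of $G'$ passes through $o$, since otherwise it would separate a vertex of $G^*$ from the outer face. Replace $o$ by a separate leaf for each edge end at $o$. This turns $G'$ into a forest and each cycle into a path. So $D$ is a network matrix, and it is TU.

Suppose first that all costs are positive. Enlarge each player's strategy set to all $0/1$ flows of value one, on its permitted edges, from its origin to its destination. These flows are the vertices of a flow polytope, whose edges are parallel to signed cycles. By Theorem~\ref{th:exist} and case (b), the enlarged game has an equilibrium. Every such flow contains a route, and dropping any remaining edges strictly lowers the player's cost. The equilibrium therefore consists of routes. For nonnegative costs, add $\varepsilon>0$ to all of them and let $\varepsilon\to0$; some profile is an equilibrium along a subsequence, and hence in the limit.

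\smallskip
\emph{Necessity.} A \emph{necklace} consists of three cycles, the \emph{beads}, joined in a ring by three paths, the \emph{links}. A link may have length zero. Each bead meets its two links in two distinct vertices, which divide it into an upper and a lower side. There are no other intersections.

We claim that, if $G$ has one of the two minors, then it has a subgraph $H$ that is a subdivision of $K_4$ or a necklace. A $K_4$ minor gives a subdivision, because $K_4$ has maximum degree three. Otherwise there are disjoint trees $T_1,T_2,T_3$ with two chosen edges between each pair. With indices modulo $3$, let $P_i^{\pm}$ be the path in $T_i$ joining the ends of the two edges to $T_{i\pm1}$. If $P_i^+$ and $P_i^-$ shared an edge, that edge would divide $T_i$ into two parts, each adjacent to both other trees. This would be a $K_4$ minor. So they share at most one vertex, and a shortest path in $T_i$ between them serves as a link. The paths $P_i^+$ and $P_{i+1}^-$, with the two edges between them, form a bead. This proves the claim.

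Next we move the terminals to \emph{branch vertices} of $H$, those of degree at least three in $H$. Every vertex of $H$ lies on an $s$--$t$ path, so no single vertex separates $\{s,t\}$ from $H$. By Menger's theorem there are disjoint paths from $s$ and $t$ that meet $H$ only at their ends. Each subdivided edge of $H$ joins two distinct branch vertices. We can thus extend the two paths disjointly, within the subdivided edges that they meet, to distinct branch vertices. No subdivided edge is used up completely.

Orient the extended paths away from $s$ and towards $t$, respectively, and permit them to everyone at zero cost. Forbid all other edges outside $H$. In the orientations below $s$ is a source and $t$ is a sink, so contracting the two paths does not change the games. We may therefore assume that $G=H$ and that $s,t$ are branch vertices.

Each player will have exactly two routes, which are edge-disjoint. We say that it \emph{avoids} an edge $e$ on one of them if it pays $2(\sigma_e-1)$ on $e$, pays $1$ on one edge of the other route, and pays nothing elsewhere. Its unique BR is then to use $e$ if and only if nobody else does.

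If $H$ is a subdivided $K_4$, order its branch vertices as $s,a,b,t$ and orient the edges accordingly. Player 1 has the routes $sat$ and $sbt$, and avoids an edge of $sa$. Player 2 has the routes $sabt$ and $st$, and avoids an edge of $bt$. At an equilibrium, player 1 would take $sat$ exactly when player 2 takes $st$, whereas player 2 would take $st$ exactly when player 1 takes $sbt$. This is impossible.

If $H$ is a necklace, the terminals divide the ring into two arcs, which we orient from $s$ to $t$. For $i=1,2,3$, permit player $i$ the links, the upper sides of beads $i$ and $i+1$, and the lower side of bead $i+2$. It has one route in each arc. Let it avoid an edge on the upper side of bead $i$. The only other player permitted on this edge is $i-1$. At an equilibrium each player $i$ would take the arc not taken by player $i-1$, which is impossible for three players. \eop

Counterexamples on particular small networks were known \cite{Mil06,Mil15}, so the main content of Theorem~\ref{th:network} is sufficiency. It applies, for instance, to every network in which one vertex meets all cycles, and to series connections of such networks.

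\subsection{Quadratic games, and their relation with the degree of monotonicity}

Let each player choose an integer $x_\nu$ in a nonempty bounded interval, with cost
\begin{equation}\label{eq:quad}
\theta_\nu(\xb)=f_\nu(x_\nu)+\tfrac12M_{\nu\nu}x_\nu^2+x_\nu\sum_{\mu\ne\nu}M_{\nu\mu}x_\mu ,
\end{equation}
where $f_\nu:\R\to\R$ is convex. Call $M$ \emph{single-peaked} if
$$
0\le M_{\nu1}\le\dots\le M_{\nu\nu}\ge\dots\ge M_{\nu N}\ge0\qquad\forall\nu\in\I .
$$
This describes firms located on a line, each of which is hurt more by near competitors than by distant ones. The decay may differ from firm to firm and between the two directions.

\begin{proposition}\label{pr:line}
If $M$ is single-peaked, the game \eqref{eq:quad} has an equilibrium. This holds in particular if all minors of $M$ of order one and two are nonnegative, and $M_{\nu\nu}>0$ and $M_{\nu,\nu\pm1}\le M_{\nu\nu}$ for all $\nu$. \eos
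\end{proposition}

\pf Introduce a resource for each interval $J\subseteq\I$, with load $\sigma_J=\sum_{\mu\in J}x_\mu$. The moves are the columns of the matrix whose rows are the incidence vectors $\chi_J$, and this matrix is TU. The nonempty upper level sets of row $\nu$ of $M$ are intervals containing $\nu$. Hence this row equals $\sum_{J\ni\nu}w_{\nu J}\chi_J$ for some $w_{\nu J}\ge0$. Up to a function of $\xb^{-\nu}$, the cost \eqref{eq:quad} is
$$
f_\nu(x_\nu)+\sum_{J\ni\nu}\tfrac12w_{\nu J}\sigma_J^2 .
$$
Theorem~\ref{th:exist} applies by case (a).

Under the second set of hypotheses, for $\nu<\mu<N$ we have
$M_{\nu,\mu+1}M_{\mu\mu}\le M_{\nu\mu}M_{\mu,\mu+1}\le M_{\nu\mu}M_{\mu\mu}$.
So each row is nonincreasing to the right of the diagonal, and the left side is symmetric. \eop

For $N\ge3$, a positive matrix $M$ is never 2-groups partitionable, and it admits a weighted potential only if $M_{12}M_{23}M_{31}=M_{21}M_{32}M_{13}$. Almost every single-peaked matrix thus lies outside both classes. One special case was known: binary players who enter exactly when no other player in a given interval around them enters. Its equilibria are the kernels of an interval catch digraph \cite{Pri}.

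Proposition~\ref{pr:line} also identifies a setting in which the proximal terms of \cite[Proposition~3]{FS} do create equilibria. If the off-diagonal entries are nonnegative and decay on both sides, it suffices to raise $M_{\nu\nu}$ to the level of its two neighbours. In particular, every totally nonnegative and strictly row diagonally dominant Jacobian guarantees existence. Some condition on the diagonal is needed.

\begin{example}\upshape
Let $x_1\in\{0,1,2\}$, $x_2,x_3\in\{0,1\}$ and $f_\nu(x_\nu)=-b_\nu x_\nu$, with
$$
M=\begin{pmatrix}1&2&0\\0&1&1\\1&1&1\end{pmatrix},\qquad b=\begin{pmatrix}2\\1\\2\end{pmatrix}.
$$
The only violated inequality is $M_{12}\le M_{11}$. At an equilibrium, players 1 and 2 would choose $x_1=2-2x_2$ and $x_2=1-x_3$. Player 3 would then choose $x_3=2-x_1-x_2=1-x_3$, which is impossible. Once $M_{11}$ is raised to $2$, an equilibrium exists for every $b$ and all bounds. \eos
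\end{example}

\section{Computation of equilibria and limits of BR algorithms}\label{sec:comp}

When the assumptions of \cite{FS} and those of Theorem~\ref{th:exist} both hold, the bounded region found by the BR algorithms of \cite{FS} contains an equilibrium. The enumerative procedures proposed in \cite[Section~5]{FS} are then certain to return one. We show that this last search is hard in general.

A \emph{binary line game} is a game \eqref{eq:quad} with $x_\nu\in\{0,1\}$, $f_\nu(x_\nu)=-b_\nu x_\nu$, rational data and single-peaked $M$. We use two known results.
\begin{itemize}
\item[(A)] Consider a self-map of a box, given by a circuit with the operations $+,-,\max,\min$ and multiplication by rational constants. Finding an exact rational fixed point is in PPAD \cite{EY}.
\item[(B)] For some constant $\varepsilon>0$ the following problem is PPAD-hard. Given rational $q\in\R^n$ and $W\in[-1,1]^{n\times n}$ with zero diagonal, find $z\in[0,1]^n$ such that $z_i=0$ if $(Wz+q)_i>\varepsilon$, and $z_i=1$ if $(Wz+q)_i<-\varepsilon$. This restates the hardness of approximate well-supported equilibria in polymatrix games with two actions per player \cite{Rub}.
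\end{itemize}

\begin{theorem}\label{th:ppad}
Finding an equilibrium of a binary line game is PPAD-complete. For every fixed $\alpha\in(0,1)$, it remains so for games whose relaxation is strongly monotone and has a BR map that is a contraction with modulus $\alpha$. \eos
\end{theorem}

\pf \emph{Membership.} Use the resources and weights from the proof of Proposition~\ref{pr:line}, for which $c_{\nu J}(\lambda)=w_{\nu J}(\lambda-\frac12)$. The map $(s,\lambda)\mapsto s+\lambda$ is a bijection from the staircase $\{(s,\lambda)\mid s\in[0,N],\ \lambda\in\Gamma(s)\}$ onto $[0,2N+1]$. Write its inverse as $u\mapsto(u-\Lambda(u),\Lambda(u))$. The function $\Lambda$ is continuous and has $2N+1$ linear pieces. With $\Pi$ the projection onto $[0,1]$, consider the map
$$
x_\nu\mapsto\Pi\Big(x_\nu+b_\nu-\sum_{J\ni\nu}c_{\nu J}(\Lambda(u_J))\Big),\qquad u_J\mapsto\sum_{\mu\in J}x_\mu+\Lambda(u_J),
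$$
for $x_\nu\in[0,1]$ and $u_J\in[0,2N+1]$. It has a circuit of polynomial size as in (A). A fixed point $(\bar\xb,u)$ solves \eqref{eq:fixed} with $\lambda_J=\Lambda(u_J)$.

Now compute a vertex of the polytope defined by $\lfloor\bar\sigma_J\rfloor\le\sum_{\mu\in J}x_\mu\le\lceil\bar\sigma_J\rceil$ for all $J$. It is integer by total unimodularity. The singleton intervals ensure that it is binary and agrees with $\bar\xb$ wherever $\bar x_\nu$ is integer. It is therefore a rounding as in the proof of Theorem~\ref{th:exist}, and hence an equilibrium.

\smallskip
\emph{Hardness.} Put $r\triangleq M\xb-b$. Comparing the two actions of player $\nu$ shows that every equilibrium satisfies
\begin{equation}\label{eq:thresh}
r_\nu>\tfrac12M_{\nu\nu}\ \Longrightarrow\ x_\nu=0,\qquad r_\nu<-\tfrac12M_{\nu\nu}\ \Longrightarrow\ x_\nu=1 .
\end{equation}
Given an instance of (B), let $K\triangleq\lceil2n/\varepsilon\rceil$. Arrange the players in $n$ consecutive blocks. Block $i$ consists of three consecutive groups of sizes $K$, $2K$ and $K$. Let $S_{i1},S_{i2},S_{i3}$ be the numbers of players choosing $1$ in these groups. All members of a group have the same row of $M$ and the same entry of $b$, which we specify through their residuals:
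\begin{align*}
r_{i1}&=2S_{i1}+S_{i2}-2K,\\
r_{i2}&=S_{i1}+S_{i2}+S_{i3}-2K,\\
r_{i3}&=Kq_i+\sum_{j=1}^n\omega_{ij}\,r_{j2}+\sum_{j>i}\big(W_{ij}^+S_{j1}-W_{ij}^-S_{j3}\big)+\sum_{j<i}\big(W_{ij}^+S_{j3}-W_{ij}^-S_{j1}\big).
\end{align*}
Here $\omega_{ij}\triangleq2(n-|i-j|)$ and $W^\pm_{ij}\triangleq\max\{\pm W_{ij},0\}$.

The first two rows are single-peaked, with diagonal entries $2$ and $1$. The third equals $2n$ on block $i$. On a block $j\ne i$, read away from block $i$, its values are $\omega_{ij}+W^+_{ij}$, $\omega_{ij}$ and $\omega_{ij}-W^-_{ij}$. Since $\omega_{ij}\ge2$ drops by $2$ from one block to the next, this row is single-peaked too.

Consider an equilibrium. If $r_{i2}\ge1$, then \eqref{eq:thresh} gives $S_{i2}=0$, so $r_{i2}\le0$. If $r_{i2}\le-1$, it gives $S_{i2}=2K$, so $r_{i2}\ge0$. Hence $r_{i2}=0$ and $r_{i1}=S_{i1}-S_{i3}$. In the same way, $r_{i1}>1$ would force $S_{i1}=0$, and $r_{i1}<-1$ would force $S_{i1}=K$, both of which are contradictory. Thus $|S_{i1}-S_{i3}|\le1$ for all $i$. Setting $z_i\triangleq S_{i3}/K$, we obtain
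$$
|r_{i3}-K(Wz+q)_i|\le n .
$$
If $(Wz+q)_i>\varepsilon$, then $r_{i3}>n$, and \eqref{eq:thresh} gives $z_i=0$. If $(Wz+q)_i<-\varepsilon$, it gives $z_i=1$. So $z$ solves the instance of (B).

Finally, adding $\frac\rho2(x_\nu^2-x_\nu)$ to each cost leaves the binary game unchanged and keeps $M$ single-peaked. As in Theorem~\ref{th:converse}, a polynomially large $\rho$ gives the stated properties of the relaxation. \eop

Suppose that some function of the profile, computable in polynomial time, could be strictly decreased by the BR of at least one player at every non-equilibrium profile. Then the problem of Theorem~\ref{th:ppad} would belong to PLS. The same would follow from a reduction to computing Tarski fixed points \cite{EPRY}. Unless PPAD $\subseteq$ PLS, neither of the two usual arguments for the convergence of BR methods extends to the class of Theorem~\ref{th:exist}.

\section{Conclusion}

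For MI-NEPs coupled through integer loads with player-specific convex costs, a set of moves with entries $0,\pm1$ guarantees an equilibrium exactly when it is totally unimodular. Strong monotonicity of the relaxation does not change this boundary. The criterion determines the set systems and the networks on which player-specific congestion games are always solvable, and it produces solvable quadratic games whose equilibria are PPAD-complete to find.

Several questions remain. We have not treated continuous variables that enter the loads, as the energy purchases do in the numerical model of \cite{FS}, nor classified moves of unequal sizes. We also do not know whether equilibria on the networks of Theorem~\ref{th:network} can be found in polynomial time.

\section*{Appendix}

The following is the integrality property behind the unimodularity theorem of \cite{DKM,BK}, applied with one additional summand, a box. We include a proof for completeness.

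\begin{proposition}\label{pr:round}
Let $D$ be TU and let $Z_1,\dots,Z_N$ be $D$-sets. Let $\bar y^\nu\in\conv Z_\nu$ and $\bar\sigma=\sum_\nu\bar y^\nu$. Then there are $y^\nu\in Z_\nu$ with $\lfloor\bar\sigma\rfloor\le\sum_\nu y^\nu\le\lceil\bar\sigma\rceil$ componentwise. \eos
\end{proposition}

\pf Put $Q_\nu\triangleq\conv Z_\nu$ and $Q_0\triangleq-\prod_k[\lfloor\bar\sigma_k\rfloor,\lceil\bar\sigma_k\rceil]$. These polytopes have integer vertices, and their edges are parallel to columns of the TU matrix $[D\ I]$. The polytope
$$
\Big\{(y^0,\dots,y^N)\in Q_0\times\dots\times Q_N\ \Big|\ \textstyle\sum_{\nu=0}^Ny^\nu=0\Big\}
$$
is nonempty. Let $(y^0,\dots,y^N)$ be one of its vertices. Let $F_\nu$ be the smallest face of $Q_\nu$ containing $y^\nu$, and $L_\nu$ the linear space parallel to $F_\nu$. The sum of the spaces $L_\nu$ is direct. Otherwise, vectors $u^\nu\in L_\nu$, not all zero and with zero sum, would allow us to perturb the vertex in two opposite directions.

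Each $L_\nu$ is spanned by the edges of $F_\nu$, so it has a basis of columns of $[D\ I]$. Together these bases form a TU matrix $U$ of full column rank. Choose a vertex $z^\nu$ of each $F_\nu$, and let $\tau$ collect the coordinates of the vectors $y^\nu-z^\nu$ in these bases. Then $U\tau=-\sum_{\nu=0}^N z^\nu$ is an integer vector. Cramer's rule, applied to a nonsingular maximal submatrix of $U$, shows that $\tau$ is integer. Hence $y^\nu\in Q_\nu\cap\Z^m=Z_\nu$ for $\nu\ge1$, and $\sum_{\nu\ge1}y^\nu=-y^0$ satisfies the stated bounds. \eop

\end{document}
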